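\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\eg}{eg}
\DeclareMathOperator{\df}{def}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{A note on the exact trade-off between fairness and incentives when rationing indivisible goods in a general network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise kidney exchange admits an egalitarian lottery that is both Lorenz dominant and strategyproof. Chandramouli and Sethuraman extend this lottery to agents who exchange several indivisible units, and state that it is weakly link group strategyproof. We show that even a single agent can manipulate it, and we replace their statement by a sharp one that holds with arbitrary link capacities. Utility is the expected number of exchanges. Agents may withhold links, capacity or units, but may not overstate them. For each $\alpha\in[2/3,1]$ we construct an anonymous mechanism that gives every agent at least $\alpha$ times her egalitarian utility. Under it no agent can gain more than $\max\{5\alpha-4,0\}$ on her own, and every deviating coalition has a member who gains at most $\max\{5\alpha-4,\alpha-2/3\}$. For every such $\alpha$, the first bound is optimal among all mechanisms with this guarantee, and the second among anonymous ones. In particular, the largest guarantee compatible with exact strategyproofness is $4/5$, and the largest compatible with anonymity and weak group strategyproofness is $2/3$. For rational $\alpha$ the mechanism runs in polynomial time.
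\end{abstract}

\section{Introduction}

Many markets without money operate on a network. Two patient--donor pairs can swap kidneys only if they are compatible, and a supplier can serve only the demanders she can reach. In such markets a planner wants to equalize the agents' allocations as far as the network allows. She also has to learn the network from the agents, so it should not pay to conceal a link.

These aims are known to be compatible in several models. For agents with unit demand, Bogomolnaia and Moulin~\cite{bm} give an egalitarian lottery on bipartite networks, and Roth, S\"onmez and \"Unver~\cite{rsu} give one on general networks. It Lorenz dominates every other lottery, and no agent gains by hiding links. Li et al.~\cite{li} compute it through a polymatroid formulation, and Chang, Khare and Shmoys~\cite{cks} extend its fairness properties to weighted matchings. For arbitrary demands, Bochet et al.~\cite{bims} obtain a Lorenz dominant and strategyproof rule when the good is divisible and the network is bipartite. Coalitions in that model are studied in~\cite{cs11}.

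Chandramouli and Sethuraman~\cite{cs} consider the common generalization, which is our subject. The network is arbitrary, the good is indivisible, and agent $v$ wants to make up to $b_v$ exchanges with her neighbors, so an outcome is a $b$-matching. For links of unlimited capacity they construct the Lorenz dominant lottery. Their Theorem~2 states that it is weakly link group strategyproof.

That statement is false. Take a triangle on agents $1,2,3$, link a fourth agent to agent $1$ only, and let $b=(2,1,1,1)$. The egalitarian outcome uses the links $14$ and $23$ and gives everyone one unit. If agent $1$ hides her link to agent $4$, the only efficient outcome uses $12$ and $13$, and she gets two units. So no Lorenz dominant mechanism is strategyproof. We determine how much of the egalitarian utilities can be kept for each level of incentives. Two further lines of work bear on our solution.

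\begin{itemize}
\item \textbf{Connection to scaled relaxations.} Solving a relaxation, scaling by its integrality gap and writing the result as a lottery is the method of Lavi and Swamy~\cite{ls}. Dughmi and Ghosh~\cite{dg} use it without money. The gap $2/3$ of fractional matching also underlies Vazirani's approximate core~\cite{vaz}. It is well known that scaling takes care of all large odd-set constraints (see, e.g., \cite{ag}), and the relaxation that keeps only triangle constraints goes back to Cornu\'ejols and Pulleyblank~\cite{cp}. Our task is to find which constraints can be kept without harming incentives.

\item \textbf{Connection to privately owned edges.} Cembrano et al.~\cite{ckkm} give a strategyproof constant-factor approximation for weighted $b$-matching when every edge has a single owner. They turn approximate into exact strategyproofness by thinning each owner's edges separately. In our model an edge counts for both of its ends, so the agents cannot be treated separately in this way.
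\end{itemize}

\noindent\textbf{Our contributions.} For each $\alpha\in[2/3,1]$ we construct an anonymous mechanism $\varphi^\alpha$, for networks with arbitrary capacities, that gives every agent at least $\alpha$ times her egalitarian utility (Theorems~\ref{t:lottery} and~\ref{t:share}). Agents may withhold links, capacity or units. The gain of a single agent, and the smallest gain within a coalition, are then at most
\[
\max\{5\alpha-4,\,0\}\qquad\text{and}\qquad\max\{5\alpha-4,\,\alpha-\tfrac23\},
\]
respectively (Theorem~\ref{t:main}). No mechanism with the same guarantee improves the first bound, and no anonymous one improves the second (Theorem~\ref{t:lower}).

Thus $\varphi^{4/5}$ is exactly strategyproof and $\varphi^{2/3}$ is exactly weakly group strategyproof. At the other end, $\varphi^1$ is the egalitarian mechanism, and we show that an agent can profit alone only by recovering her last unit. For $\alpha<1$ our mechanisms are not Pareto optimal. With capacities, this is unavoidable for any strategyproof mechanism that guarantees a positive fraction of the egalitarian utilities (Theorem~\ref{t:pareto}).

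The main idea is to treat the good as divisible for the agents with $b_v\ge2$ and as indivisible for the others. This relaxation removes every profitable individual deviation, and implementing it costs only a factor $4/5$.

Section~\ref{s:model} develops the relaxations, Section~\ref{s:rules} defines the mechanisms, and Section~\ref{s:strategic} studies their incentives.

\section*{Definitions}

\noindent\underline{\textbf{Networks and utilities:}} A \emph{network} $G$ is a loopless multigraph $(V,E)$ with a positive integer \emph{peak} $b_v$ for each agent $v\in V$. A link of integer capacity $u$ consists of $u$ parallel edges. A link $vw$ of unlimited capacity is given capacity $\min\{b_v,b_w\}$. A \emph{$b$-matching} is a set $M\subseteq E$ whose degrees satisfy $d_M(v)\le b_v$. An agent's utility from a lottery over $b$-matchings is her expected degree, and the resulting vectors are called \emph{feasible}. A \emph{mechanism} $\varphi$ chooses a lottery for each network, and $\varphi_v(G)$ is the utility of $v$. It is \emph{anonymous} if renaming the agents permutes the utilities accordingly. We write $x(X)=\sum_{v\in X}x_v$.

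\medskip
\noindent\underline{\textbf{Pareto optimality and Lorenz dominance:}} A feasible $x$ is \emph{Pareto optimal} if no feasible $y\ne x$ satisfies $y\ge x$. A vector $x$ \emph{Lorenz dominates} $y$ if, for every $k$, the sum of the $k$ smallest coordinates of $x$ is at least that of $y$. The \emph{egalitarian vector} $\eg(G)$ is the feasible vector that Lorenz dominates all others; Lemma~\ref{l:base} shows that it exists. A mechanism is \emph{$\alpha$-egalitarian} if $\varphi_v(G)\ge\alpha\eg_v(G)$ for all $G$ and $v$.

\medskip
\noindent\underline{\textbf{Strategyproofness:}} For nonempty $C\subseteq V$, a \emph{$C$-reduction} of $G$ is obtained by deleting some edges that have an end in $C$ and lowering some peaks of members of $C$. A mechanism is \emph{$\varepsilon$-weakly group strategyproof} if, for all $G$, all $C$ and every $C$-reduction $G'$,
\[
\varphi_i(G')\le\varphi_i(G)+\varepsilon\quad\text{for some }i\in C.
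\]
It is \emph{$\varepsilon$-strategyproof} if this holds whenever $|C|=1$. We omit $\varepsilon$ when it is zero. We add the word \emph{link} for the weaker properties in which only whole links may be deleted and the peaks are fixed.

\section{Model: Indivisible goods, arbitrary capacities}\label{s:model}

\subsection*{\underline{$b$-matchings and Pareto Optimality}}

We use two groups of standard facts; see~\cite{sch} for background.

A \emph{rank function} is a nondecreasing submodular function $r:2^V\to\mathbb R$ with $r(\emptyset)=0$. For $Z\subseteq L$ put $r(L\mid Z)=r(L)-r(Z)$. The base polytope is
\[
B(r)=\{x: x(X)\le r(X)\text{ for all }X\subseteq V,\ x(V)=r(V)\}.
\]
It is the convex hull of the \emph{greedy vectors}, which list the successive increments of $r$ along an ordering of $V$. Hence $B(\sum_kq_kr_k)=\sum_kq_kB(r_k)$ for $q_k\ge0$. Every $x\ge0$ with $x(X)\le r(X)$ for all $X$ lies below a point of $B(r)$. There is exactly one $x\in B(r)$ such that
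\begin{equation}\label{e:level}
x(L)=r(L)\quad\text{for every set of the form }L=\{v:x_v\le\lambda\}.
\end{equation}
It can be found with polynomially many submodular minimizations, and it Lorenz dominates every point of $B(r)$ (Fujishige~\cite{fuj}, Dutta and Ray~\cite{dr}). We denote it by $\eg(r)$.

For a graph $\Lambda$ and a vertex set $Y$, let $\rho_\Lambda(Y)$ be the largest number of vertices of $Y$ that a matching can cover. A matching that attains this number is \emph{optimal for $Y$}. The function $\rho_\Lambda$ is the rank function of a matroid whose bases are the vertex sets of maximum matchings. So for any chain of vertex sets, some maximum matching is optimal for all of them.

\medskip
We pass from $b$-matchings to matchings by a form of Tutte's construction~\cite{tutte}. The \emph{expansion} $\Gamma$ of $G$ has $b_v$ \emph{clones} of each agent $v$, and two adjacent \emph{ports} $e_v,e_w$ for each edge $e=vw$. The port $e_v$ is also adjacent to every clone of $v$. Let $\Pi$ be the set of ports. For $X\subseteq V$, let $\widehat X$ consist of $\Pi$ and the clones of the agents in $X$. Let $r_G(X)$ be the maximum of $\sum_{v\in X}d_M(v)$ over all $b$-matchings $M$. The following lemma is routine; compare~\cite{li,cs}.

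\begin{lemma}\label{l:base}
We have $r_G(X)=\rho_\Gamma(\widehat X)-|\Pi|$. The function $r_G$ is a rank function, and its greedy vectors are degree vectors of $b$-matchings. The Pareto optimal vectors are the points of $B(r_G)$, and $\eg(G)=\eg(r_G)$.
\end{lemma}

\begin{proof}
Take a matching of $\Gamma$ that covers $\Pi$. The edges of $G$ whose ports are not matched to each other form a $b$-matching $M$, and exactly $d_M(v)$ clones of $v$ are covered. Every $b$-matching arises in this way. Since $\Pi$ can be covered, a matching optimal for the chain $\Pi\subseteq\widehat X$ gives the formula, so $r_G$ is a rank function. The chain of initial segments of an ordering gives its greedy vector in the same way. Hence all points of $B(r_G)$ are feasible. They have the same sum, and every feasible vector lies below one of them. The remaining claims follow.
\end{proof}

\subsection*{\underline{Partially Divisible Goods}}

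For $W\subseteq V$, form a network $G^W$ from two disjoint copies of $G$. Merge the two copies of each $w\in W$ into one agent of peak $2b_w$, and keep all edges. Define
\[
r_W(X)=\tfrac12\,r_{G^W}(\text{copies of the agents in }X).
\]
This is a rank function on $V$, and $r_\emptyset=r_G$. One may think of the market as being run twice. Agents in $W$ must respect their peaks on average, while the others must respect them in each run. The case $W=V$ plays the role of the divisible model in~\cite{cs}.

The expansion $\Gamma^W$ of $G^W$ consists of two copies of $\Gamma$ together with \emph{cross edges}. For $w\in W$, these join each clone of $w$ in one copy to each port $e_w$ in the other. The natural projection $\pi:\Gamma^W\to\Gamma$ maps edges to edges. By Lemma~\ref{l:base},
\begin{equation}\label{e:lift}
r_W(X)=\tfrac12\,\rho_{\Gamma^W}(\pi^{-1}\widehat X)-|\Pi|.
\end{equation}

\subsection*{\underline{Gallai--Edmonds Decomposition}}

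Like~\cite{rsu,cs}, we rely on the Gallai--Edmonds theorem~\cite{lp}. For a graph $\Lambda$, let $D(\Lambda)$ be the set of vertices missed by some maximum matching. Put $D=D(\Gamma)$. Let $A$ be the set of vertices outside $D$ with a neighbor in $D$, and let $\K$ be the family of components of the subgraph induced by $D$. The theorem states the following.
\begin{itemize}
\item Each $K\in\K$ is factor-critical: deleting any one vertex leaves a graph with a perfect matching.
\item The graph $\Gamma-(A\cup D)$ has a perfect matching.
\item Every maximum matching matches all but one vertex of each $K\in\K$ within $K$, and matches $A$ into distinct members of $\K$.
\end{itemize}

Call a subfamily of $\K$ independent if its members can be assigned distinct neighbors in $A$. This defines a transversal matroid of rank $|A|$. Deleting any one $K$ leaves the rank equal to $|A|$, because some maximum matching misses a vertex of $K$. Let $N(\mathcal I)$ be the set of neighbors in $A$ of a subfamily $\mathcal I$. By the deficiency form of Hall's theorem,
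\[
\df(\mathcal J):=|\mathcal J|-\operatorname{rank}(\mathcal J)=\max_{\mathcal I\subseteq\mathcal J}\bigl(|\mathcal I|-|N(\mathcal I)|\bigr).
\]
This function is supermodular, and it grows by $0$ or $1$ when a component is added.

A \emph{blossom} is a member $K$ of $\K$ with more than one vertex. Let $V_K$ be the set of agents with a clone in $K$; we say that these agents \emph{belong} to $K$. Clones of one agent have the same neighbors. So either all or none of them lie in $D$, and a blossom $K$ contains all clones of the agents in $V_K$.

\begin{lemma}\label{l:three}
At least three agents belong to each blossom. If $G$ is bipartite, there are no blossoms.
\end{lemma}

\begin{proof}
A blossom is factor-critical and has more than one vertex, so it contains an odd cycle. This cycle has two clone--port edges for each of its clones, and hence an odd number of port--port edges. The latter trace a closed walk of odd length in $G$. So $G$ is not bipartite, and the walk visits at least three agents. Each port on the cycle is adjacent on the cycle to a clone of its own agent, so these agents belong to the blossom.
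\end{proof}

The decomposition of $\Gamma$ determines all the functions $r_W$. For a vertex set $Y$ of $\Gamma$, let $\K_W[Y]$ consist of the members of $\K$ contained in $Y$, \emph{except} the blossoms $K$ with $V_K\cap W\neq\emptyset$.

\begin{lemma}\label{l:rank}
For every $W\subseteq V$ and every vertex set $Y$ of $\Gamma$:
\begin{itemize}
\item[(a)] $\rho_{\Gamma^W}(\pi^{-1}Y)=2|Y|-2\df(\K_W[Y])$;
\item[(b)] if $c\in D\setminus Y$, some matching of $\Gamma^W$ optimal for $\pi^{-1}Y$ misses both copies of $c$;
\item[(c)] $\pi(D(\Gamma^W))\subseteq D$.
\end{itemize}
In particular,
\begin{equation}\label{e:rank}
r_W(X)=b(X)-\df(\K_W[\widehat X]).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\mathcal I\subseteq\K_W[Y]$ with $|\mathcal I|-|N(\mathcal I)|=\df(\K_W[Y])$. No cross edge joins the two copies of a member of $\mathcal I$. These $2|\mathcal I|$ copies are therefore odd components of $\Gamma^W-\pi^{-1}N(\mathcal I)$. Every matching misses at least $2\df(\K_W[Y])$ of their vertices, all of which lie in $\pi^{-1}(Y\cap D)$.

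We now build a matching that attains this bound. Extend a largest independent subfamily of $\K_W[Y]$ to a base $\mathcal B$ of the transversal matroid. In case (b), the component containing $c$ is not in $\K_W[Y]$, and we choose $\mathcal B$ to avoid it. In each copy of $\Gamma$, match $A$ into the members of $\mathcal B$, cover the rest of those members by factor-criticality, and add a perfect matching of $\Gamma-(A\cup D)$. Treat each $K\notin\mathcal B$ as follows.
\begin{itemize}
\item If $K\not\subseteq Y$, cover all of $K$ in each copy except one vertex outside $Y$. Take this vertex to be $c$ if $c\in K$.
\item If $K\subseteq Y$ but $K\notin\K_W[Y]$, then $K$ contains a clone of an agent in $W$ and an adjacent port. So a cross edge joins the two copies of $K$. Use that edge, and cover the rest of both copies by factor-criticality.
\item If $K\in\K_W[Y]$, cover all but one vertex in each copy.
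\end{itemize}
The last case occurs exactly $\df(\K_W[Y])$ times. This proves (a) and (b), and \eqref{e:rank} follows from \eqref{e:lift}.

For (c), let $Y$ be the whole vertex set. By (a), a maximum matching of $\Gamma^W$ misses exactly $2\df(\K_W[Y])$ vertices. By the first paragraph, that many missed vertices lie in $\pi^{-1}D$.
\end{proof}

\begin{lemma}\label{l:mono}
If $W\subseteq W'$ and $Z\subseteq L$, then $r_W(L\mid Z)\le r_{W'}(L\mid Z)$.
\end{lemma}

\begin{proof}
The families $\K_W[\widehat Z]$ and $\K_{W'}[\widehat L]$ have intersection $\K_{W'}[\widehat Z]$, and their union is contained in $\K_W[\widehat L]$. Since $\df$ is supermodular and nondecreasing,
\[
\df(\K_W[\widehat L])-\df(\K_W[\widehat Z])\ \ge\ \df(\K_{W'}[\widehat L])-\df(\K_{W'}[\widehat Z]).
\]
Now apply \eqref{e:rank}.
\end{proof}

\section{Allocation Rules}\label{s:rules}

\subsection*{\underline{The Mechanism $\varphi^\alpha$: Description and Properties}}

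Fix $\alpha\in[2/3,1]$ and set
\[
q_0=\max\{5\alpha-4,0\},\qquad q_1=\min\{3\alpha-2,\,2-2\alpha\},\qquad q_2=2-2\alpha.
\]
These weights are nonnegative, their sum is $\alpha$, and $q_0+q_1=3\alpha-2$.

\medskip
\noindent\underline{\textbf{Step 1:}} \emph{Combine three relaxations.} Let $H=\{v:b_v\ge2\}$, and form the rank function
\[
s=q_0\,r_\emptyset+q_1\,r_H+q_2\,r_V .
\]

\noindent\underline{\textbf{Step 2:}} \emph{Equalize.} Compute $x=\eg(s)$.

\medskip
\noindent\underline{\textbf{Step 3:}} \emph{Randomize.} Output a lottery over $b$-matchings of $G$ whose utility vector is exactly $x$. Theorem~\ref{t:lottery} shows that one exists.

\medskip
The mechanism is anonymous because $\eg(s)$ is unique. Also $\varphi^1(G)=\eg(G)$.

\medskip
\noindent\textbf{Example.} Take $\alpha=4/5$ and the four-agent network of the introduction. Here $r_H(X)=r_V(X)=b(X)$, so $x=(\frac85,\frac45,\frac45,\frac45)$. This vector is obtained by choosing $\{14,23\}$ with probability $2/5$, and each of $\{12,13\}$, $\{12,14\}$, $\{13,14\}$ with probability $1/5$. If agent $1$ hides the link $14$, the vector becomes $(\frac85,\frac45,\frac45,0)$, and she gains nothing.

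\begin{theorem}\label{t:lottery}
The vector $\eg(s)$ is feasible. For rational $\alpha$, a lottery that implements it can be computed in polynomial time, with peaks and capacities given in binary.
\end{theorem}

\begin{proof}
Call $f\in[0,1]^E$ \emph{fractional} if its sum over the edges at each $v$ is at most $b_v$. We use the Edmonds--Johnson description of the $b$-matching polytope \cite[Chapters 32--33]{sch}. A fractional $f$ is a convex combination of $b$-matchings if and only if
\begin{equation}\label{e:odd}
\ell(f):=f(E[S])+f(F)\le\lfloor\beta/2\rfloor,\qquad\text{where }\beta=b(S)+|F|,
\end{equation}
for every $S\subseteq V$ and every set $F$ of edges with exactly one end in $S$. Here $E[S]$ is the set of edges with both ends in $S$.

Write $\eg(s)=q_0x^0+q_1x^1+q_2x^2$ with $x^0\in B(r_\emptyset)$, $x^1\in B(r_H)$ and $x^2\in B(r_V)$. Apply Lemma~\ref{l:base} to $G^W$, with the copies of each agent ordered consecutively. It shows that every greedy vector of $r_W$ is the degree vector of $\frac12(\mathbf 1_{M_1}+\mathbf 1_{M_2})$, where $M_1,M_2\subseteq E$ are the two halves of a $b$-matching of $G^W$. This average is fractional, and each half respects the peaks outside $W$.

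Taking convex combinations gives fractional vectors $f^k$ with degree vectors $x^k$. The vector $f^0$ satisfies every inequality \eqref{e:odd}. The vector $f^1$ satisfies $f^1(E[S])\le1$ whenever $S$ consists of three agents of peak $1$. Put $f=\sum_kq_kf^k$. It is fractional and has degree vector $\eg(s)$, so it remains to check \eqref{e:odd}.

Adding the degree constraints at $S$ to the bounds $g_e\le1$ on $F$ gives $2\ell(g)\le\beta$ for every fractional $g$. This settles the case of even $\beta$. It also settles the case $|S|\le2$. Indeed, a $0$--$1$ matrix with at most two rows is totally unimodular, so the degree constraints at $S$ cut out an integral polytope in $[0,1]^E$. At its vertices $\ell$ is an integer of size at most $\beta/2$.

If $\beta\ge5$ is odd, then $(1-\alpha)\beta\ge5-5\alpha\ge1-q_0$. Hence
\[
2\ell(f)\le q_0(\beta-1)+(q_1+q_2)\beta=\alpha\beta-q_0\le\beta-1.
\]
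In the only remaining case, $|S|=\beta=3$. Then $F=\emptyset$ and all peaks in $S$ equal $1$, so $\ell(f)\le q_0+q_1+\frac32q_2=1$. This proves feasibility.

The expansions are needed only for the analysis. Each value of $r_W$ is given by a maximum weight capacitated $b$-matching problem, which is solvable in polynomial time~\cite{sch}. So $\eg(s)$ can be computed in polynomial time. Maximizing a linear function over the feasible vectors is a problem of the same kind. The algorithmic Carath\'eodory theorem~\cite{gls} therefore writes $\eg(s)$, in polynomial time, as a convex combination of degree vectors of $b$-matchings. For each of these degree vectors, a maximum $b$-matching with that vector as its degree bounds realizes it.
\end{proof}

\subsection*{\underline{Lorenz Dominance}}

The next lemma is used both for fairness and for incentives.

\begin{lemma}\label{l:compare}
Let $t,t'$ be rank functions, and let $y=\eg(t)$ and $y'=\eg(t')$. Suppose that $y'_i>y_i$ for all $i$ in a nonempty set $C$. Then there are sets $Z\subseteq L\subseteq V$ with $Z\cap C=\emptyset$ and $t(L\mid Z)<t'(L\mid Z)$.
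\end{lemma}

\begin{proof}
Put $\lambda=\min_{i\in C}y_i$, $L=\{v:y_v\le\lambda\}$, $L'=\{v:y'_v\le\lambda\}$ and $Z=L\cap L'$. The set $C$ meets $L$ and avoids $L'$. So $Z\cap C=\emptyset$ and $L\setminus Z\ne\emptyset$. On $L\setminus Z$ we have $y_v\le\lambda<y'_v$. By \eqref{e:level} and submodularity,
\[
t(L\mid Z)\le y(L\setminus Z)<y'(L\setminus Z)\le t'(L\cup L'\mid L')\le t'(L\mid Z).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:share}
The mechanism $\varphi^\alpha$ is $\alpha$-egalitarian.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:mono}, $s(L\mid Z)\ge\alpha r_\emptyset(L\mid Z)$ for all $Z\subseteq L$. Lemma~\ref{l:compare}, with $t=s$ and $t'=\alpha r_\emptyset$, then shows that no coordinate of $\eg(\alpha r_\emptyset)=\alpha\eg(G)$ exceeds the same coordinate of $\eg(s)$.
\end{proof}

In particular, $\varphi^\alpha(G)$ Lorenz dominates $\alpha y$ for every feasible $y$, and the expected number of exchanges is at least $\alpha$ times the maximum.

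\section{Strategic Issues}\label{s:strategic}

\subsection*{\underline{Limits on Link Strategyproofness}}

\begin{theorem}\label{t:lower}
Let $\varphi$ be $\alpha$-egalitarian.
\begin{itemize}
\item[(a)] If $\varphi$ is $\varepsilon$-link strategyproof, then $\varepsilon\ge5\alpha-4$.
\item[(b)] If $\varphi$ is anonymous and $\varepsilon$-weakly link group strategyproof, then $\varepsilon\ge\max\{5\alpha-4,\alpha-\frac23\}$.
\end{itemize}
Both bounds hold already for four agents with peaks $(2,1,1,1)$ and links of unlimited capacity.
\end{theorem}

\begin{proof}
(a) Let $G$ have the links $12,13,23,14$. The degree sum of a $b$-matching is even and at most $5$, so total utility is at most $4$. Hence $\eg(G)=(1,1,1,1)$ and $\varphi_1(G)\le4-3\alpha$. If agent $1$ hides $14$, the egalitarian vector is $(2,1,1,0)$, and she receives at least $2\alpha$. Her gain is at least $5\alpha-4$.

(b) The first bound follows from (a). For the second, let the links form a triangle on $2,3,4$. Total utility is at most $2$, so by anonymity each of these agents receives at most $2/3$. If agents $2$ and $3$ hide their links to agent $4$, each of them receives at least $\alpha$.
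\end{proof}

One might hope to keep Pareto optimality and relax only fairness. With capacities this fails.

\begin{theorem}\label{t:pareto}
On networks with capacities, no Pareto optimal and link strategyproof mechanism is $\alpha$-egalitarian for any $\alpha>0$.
\end{theorem}

\begin{proof}
Take five agents with peaks $(6,4,4,4,1)$. Join each pair among $1,2,3,4$ by a link of capacity $2$, and join $1$ to $5$ by a link of capacity $1$. The peaks sum to $19$, so total utility is at most $18$.

Suppose agent $1$ hides $15$. Two units on each of $12,13,14$ and one unit on each of $23,24,34$ give $(6,4,4,4,0)$, which is then the only Pareto optimal vector. Suppose instead that agent $2$ hides $12$. Now agent $1$ can receive at most $5$. Two units on each of $13,14,23,24$ and one unit on $15$ give $(5,4,4,4,1)$, again the only Pareto optimal vector. The same applies to agents $3$ and $4$.

So in the original network a Pareto optimal, link strategyproof mechanism gives agents $1,2,3,4$ their peaks, and gives agent $5$ nothing. But $(5,4,4,4,1)$ is feasible there, so every egalitarian utility is at least $1$.
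\end{proof}

\subsection*{\underline{Individual and Group Strategyproofness}}

We now show that $\varphi^\alpha$ attains both bounds of Theorem~\ref{t:lower}. There are two steps. Agents who belong to a blossom have little to gain, and every profitable coalition contains such an agent.

\begin{lemma}\label{l:near}
Let $x=\eg(s)$. Then $x\le\alpha b$, and the following hold.
\begin{itemize}
\item[(a)] If the clones of $i$ lie outside $D$, then $x_i=\alpha b_i$.
\item[(b)] If $i$ belongs to a blossom $K$ with $V_K\cap H\ne\emptyset$, then $x_i\ge\alpha b_i-q_0$.
\item[(c)] If $i$ belongs to a blossom $K$ with $V_K\cap H=\emptyset$, then $x_i\ge\alpha b_i-(q_0+q_1)/3$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{e:rank}, $x_v\le s(\{v\})\le\alpha b_v$. Since $x\in B(s)$, we also have $x(X)\ge s(V\mid V\setminus X)$ for every $X$. We evaluate this bound with \eqref{e:rank}.

In case (a), take $X=\{i\}$. Removing the clones of $i$ from $\widehat V$ does not change $\K_W[\widehat V]$, so the bound is $\alpha b_i$.

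In the other cases, take $X=V_K$. Removing the clones of these agents removes at most the component $K$ from $\K_W[\widehat V]$. It removes nothing if $W$ meets $V_K$, as $W=V$ always does. So the total shortfall $\alpha b(V_K)-x(V_K)$ is at most $q_0$ in case (b), and at most $q_0+q_1$ in case (c). Individual shortfalls are nonnegative, which proves (b).

In case (c), all agents of $V_K$ have peak $1$, and \eqref{e:rank} shows that $s$ is invariant under permutations of $V_K$. Since $\eg(s)$ is unique, these agents have equal shortfalls. There are at least three of them by Lemma~\ref{l:three}.
\end{proof}

\begin{lemma}\label{l:exchange}
Let $\Lambda$ be a graph, and let $S$ be a set of vertices, none of which has a neighbor in $D(\Lambda)$. Obtain $\Lambda'$ by deleting some edges that have an end in $S$. If $Z\subseteq L$ are vertex sets and $Z\cap S=\emptyset$, then
\[
\rho_{\Lambda'}(L\mid Z)\le\rho_\Lambda(L\mid Z).
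\]
\end{lemma}

\begin{proof}
Let $M'$ be a matching of $\Lambda'$ that is optimal for both $Z$ and $L$. Among the maximum matchings of $\Lambda$ that are optimal for both $Z$ and $L$, choose $M$ to minimize $|M\triangle M'|$. It suffices to show that $M$ covers every vertex of $L\setminus Z$ that $M'$ covers.

Suppose that $v\in L\setminus Z$ is covered by $M'$ but not by $M$. Let $P$ be the path component of $M\triangle M'$ that starts at $v$. Since $M$ is maximum, $P$ ends with an edge of $M$, at a vertex $z$ missed by $M'$. The matching $M\triangle P$ covers $v$ in place of $z$. If $z\notin L$, this contradicts optimality for $L$. If $z\in L\setminus Z$, it contradicts the choice of $M$. So $z\in Z$.

Now $M'\triangle P$ covers more of $Z$ than $M'$ does, so $P$ contains a deleted edge. Let $aa'$ be the last deleted edge on $P$, with $a$ nearer to $v$. This edge belongs to $M$. Switching $M$ along the part of $P$ from $v$ to $a'$ gives a maximum matching that misses $a'$. Thus $a'\in D(\Lambda)$, which forces $a\notin S$ and hence $a'\in S$.

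In particular $a'\notin Z$, so $a'\ne z$. The part of $P$ from $a'$ to $z$ lies in $\Lambda'$, starts with an edge of $M'$, and ends with an edge of $M$. Switching $M'$ along it covers $z$ in place of $a'$. This contradicts the optimality of $M'$ for $Z$.
\end{proof}

\begin{lemma}\label{l:blossom}
Suppose that every member of $C$ strictly gains from a $C$-reduction $G'$ of $G$. Then some member of $C$ belongs to a blossom of the expansion of $G$. If $C=\{i\}$, then moreover $b_i\ge2$.
\end{lemma}

\begin{proof}
Primes refer to $G'$. Lemma~\ref{l:compare} gives sets $Z\subseteq L$ with $Z\cap C=\emptyset$ and $s(L\mid Z)<s'(L\mid Z)$. Since $H'\subseteq H$, Lemma~\ref{l:mono} applied to $G'$ gives $r'_{H'}(L\mid Z)\le r'_H(L\mid Z)$. So for some $W\in\{\emptyset,H,V\}$,
\begin{equation}\label{e:gain}
r_W(L\mid Z)<r'_W(L\mid Z).
\end{equation}

Let $\Lambda=\Gamma^W$, and let $S$ be the set of all clones of members of $C$ in $\Lambda$. We represent the reduction by a subgraph $\Lambda'$ on the same vertices. For each deleted edge $e$ of $G$, choose an end $v\in C$, and delete all edges between the copies of the port $e_v$ and the clones of $v$. For each lowered peak, delete all edges at the surplus clones. Every edge deleted from $\Lambda$ has an end in $S$. The matchings of $\Lambda'$ that cover all ports represent exactly the $b$-matchings of $(G')^W$. So, as in Lemma~\ref{l:base},
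\[
r'_W(X)=\tfrac12\,\rho_{\Lambda'}(\pi^{-1}\widehat X)-|\Pi|,
\]
where $\widehat X$ and $\Pi$ still refer to $\Gamma$.

The set $\pi^{-1}\widehat Z$ is disjoint from $S$. By \eqref{e:lift}, \eqref{e:gain} and Lemma~\ref{l:exchange}, some vertex of $S$ has a neighbor in $D(\Gamma^W)$. By Lemma~\ref{l:rank}(c), a clone $c$ in $\Gamma$ of some $i\in C$ then has a neighbor in $D$. This agent gains, so $x_i<x'_i\le\alpha b'_i\le\alpha b_i$, and Lemma~\ref{l:near}(a) gives $c\in D$. Hence $c$ lies in a blossom.

Finally, suppose that $C=\{i\}$ and $b_i=1$, so that $S=\pi^{-1}\{c\}$. Since $c\in D\setminus\widehat Z$, Lemma~\ref{l:rank}(b) gives a matching of $\Lambda$ that is optimal for $\pi^{-1}\widehat Z$ and misses $S$. This matching lies in $\Lambda'$, so $r'_W(Z)=r_W(Z)$. As $r'_W(L)\le r_W(L)$, this contradicts \eqref{e:gain}.
\end{proof}

\begin{theorem}\label{t:main}
For every $\alpha\in[2/3,1]$, on networks with arbitrary peaks and capacities, the anonymous $\alpha$-egalitarian mechanism $\varphi^\alpha$ is
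\begin{itemize}
\item[(a)] $\max\{5\alpha-4,0\}$-strategyproof, and
\item[(b)] $\max\{5\alpha-4,\alpha-\frac23\}$-weakly group strategyproof.
\end{itemize}
The constant in (a) is the smallest possible for an $\alpha$-egalitarian mechanism. The constant in (b) is the smallest possible for an anonymous one.
\end{theorem}

\begin{proof}
No reduction gives agent $i$ more than $\alpha b_i$. If $i$ gains on her own, then by Lemma~\ref{l:blossom} she belongs to a blossom and to $H$. By Lemma~\ref{l:near}(b), she gains at most $q_0$. This proves (a).

Part (b) is immediate if some member of the coalition does not strictly gain. Otherwise some member belongs to a blossom, by Lemma~\ref{l:blossom}. By Lemma~\ref{l:near}, her gain is at most
\[
\max\{q_0,(q_0+q_1)/3\}=\max\{5\alpha-4,\alpha-\tfrac23\}.
\]
Optimality is Theorem~\ref{t:lower}.
\end{proof}

For the egalitarian mechanism $\varphi^1$, the lemmas say more. An agent of peak $1$ never gains on her own, whatever the other peaks are. This extends the link strategyproofness result of~\cite{rsu}. A coalition whose members all gain must contain an agent who already receives at least $b_i-1$. If the true network has no blossom, for instance if it is bipartite, then no such coalition exists. On these networks the property stated in~\cite{cs} does hold, even with capacities.

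\subsection*{\underline{Larger Peaks}}

The worst cases above involve agents of peak $1$. Weak group strategyproofness costs less when all peaks are large, and this cost can also be found exactly.

\begin{theorem}\label{t:large}
Restrict attention to networks with capacities in which all true and reported peaks are at least a given integer $m\ge1$. Let $\beta_m$ be the least odd integer with $\beta_m\ge3m$. An anonymous, weakly group strategyproof, $\alpha$-egalitarian mechanism exists if and only if $\alpha\le1-1/\beta_m$.
\end{theorem}

\begin{proof}
Take $\alpha=1-1/\beta_m$, and run the mechanism with weights $(q_0,q_1,q_2)=(0,0,\alpha)$. In the proof of Theorem~\ref{t:lottery}, only inequalities with $|S|\ge3$ and $\beta$ odd need checking. These have $\beta\ge\beta_m$, so $2\ell(f)\le\alpha\beta\le\beta-1$. The proofs of Theorem~\ref{t:share} and of Lemmas~\ref{l:near} and~\ref{l:blossom} use only that the weights are nonnegative with sum $\alpha$. So the mechanism is $\alpha$-egalitarian. Agents who belong to a blossom receive $\alpha b_i$ and cannot gain, so the mechanism is weakly group strategyproof.

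For the converse, suppose first that $m$ is odd. Take a triangle with peaks $m$ and unlimited capacities. Total utility is at most $3m-1$, so by anonymity each agent receives at most $m-\frac13$. Two agents who cut off the third receive at least $\alpha m$ each. Hence $\alpha\le1-1/(3m)$.

If $m$ is even, take such a triangle on $1,2,3$. Join a fourth agent of peak $m$ to agent $1$ by a link of capacity $1$. By parity, total utility is at most $3m$. Agent $1$ obtains at least $\alpha m$ by hiding $14$, so she must receive that much. Agents $2$ and $3$ each obtain at least $\alpha m$ by hiding their links to $1$. They are treated equally, so both must receive that much. The $b$-matching $\{14,23\}$ shows that all egalitarian utilities are at least $1$, so agent $4$ receives at least $\alpha$. Hence $\alpha(3m+1)\le3m$.
\end{proof}

\section{Conclusion}

When agents exchange several indivisible units on a general network, Lorenz dominance and link strategyproofness are incompatible. For agents who can only withhold, one family of mechanisms attains the optimal trade-off between the guaranteed fraction of the egalitarian utilities and the gain from manipulation. It does so for individuals among all mechanisms, and for coalitions among anonymous mechanisms.

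Two questions remain open here. We do not know whether the constant $2/3$ can be improved without anonymity. We also do not know whether Pareto optimality and link strategyproofness are compatible when no fairness is required.

\end{document}
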